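# A SHORT PROOF OF THE GROENEBOOM–SHORACK LARGE DEVIATION THEOREMS

Claude

*Autonomous unpublished manuscript*

For samples from a continuous distribution function (df), Groeneboom and Shorack (1981) proved a Sanov-type theorem for functionals that are τ-continuous on the balls of the sup metric with weight $-\log t(1-t)$. We prove this theorem directly. The weighted distance is bounded by a single integral, so that the upper bound reduces to finitely many uses of Markov's inequality and the lower bound to the law of large numbers. No earlier large deviation theorem is used. Their theorem on Kolmogorov–Smirnov statistics with continuous symmetric weights, on which the original proof depended, is given a short separate proof from Chernoff's theorem for the binomial distribution.

## 1. Introduction and summary

Throughout, $F$ is a continuous df and $\hat F_n$ is the empirical df of independent observations $X_1,\dots,X_n$ from $F$. We may take $\hat F_n=\hat\Gamma_n\circ F$, where $\hat\Gamma_n$ is the empirical df of a uniform $(0,1)$ sample $\xi_1,\dots,\xi_n$. For a weight $\psi:(0,1)\to(0,\infty)$, the weighted Kolmogorov–Smirnov statistics are then

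$$K^{\pm}_{\psi,n}=n^{1/2}\sup_{0<t<1}\pm[\hat\Gamma_n(t)-t]\psi(t),\qquad K_{\psi,n}=K^+_{\psi,n}\vee K^-_{\psi,n}.$$

For $a\ge0$ and $0<t<1$ put

$$f(a,t)=(t+a)\log\frac{t+a}{t}+(1-t-a)\log\frac{1-t-a}{1-t}$$

if $t+a\le1$, and $f(a,t)=\infty$ otherwise. The binomial case of the theorem of Chernoff (1952) says that

$$P(\hat\Gamma_n(t)\ge t+a)\le e^{-nf(a,t)},\qquad n^{-1}\log P(\hat\Gamma_n(t)\ge t+a)\to-f(a,t).\tag{1.1}$$

Let $g_\psi(a)=\inf_{0<t<1}f(a/\psi(t),t)$. The following contains Theorem 1 of Groeneboom and Shorack (1981), cited below as GS.

**THEOREM 1.** *Suppose that $\psi:(0,1)\to(0,\infty)$ is continuous and $\psi(t)=\psi(1-t)$. If $K^\#_{\psi,n}$ is any of the three statistics above and $a\ge0$, then*

$$\lim_{n\to\infty} n^{-1}\log P(K^\#_{\psi,n}\ge n^{1/2}a)=-g_\psi(a),\tag{1.2}$$

*and for every $n$ this probability is at most $2n\exp(-ng_\psi(a))$. Further,*

$$g_\psi\equiv0\quad\text{if}\quad\liminf_{t\downarrow0}\,(\log 1/t)/\psi(t)=0.\tag{1.3}$$

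The main theorem concerns general functionals. Let $D$ be the set of df's on $\mathbb R$. For $G\in D$, write $P_G$ for the corresponding measure and $E_Gh=\int h\,dG$. The *τ-topology* is the coarsest topology on $D$ that makes $G\mapsto P_G(B)$ continuous for every Borel set $B$.

The Kullback–Leibler number $K(G,F)$ equals $E_G\log g$ if $G$ has a density $g$ with respect to $F$, and is $\infty$ otherwise. It is well defined, since $E_G(\log g)^-\le1/e$. For $\Omega\subset D$ let $K(\Omega,F)=\inf_{G\in\Omega}K(G,F)$.

With $\psi_2(t)=-\log[t(1-t)]$ on $[0,1]$ and the convention $0\cdot\infty=0$, set

$$d_F(G,F)=\sup_x|G(x)-F(x)|\,\psi_2(F(x)),\qquad D_m=\{G\in D:d_F(G,F)\le m\}.$$

**THEOREM 2.** *Suppose that the restriction of $T:D\to\mathbb R$ to each $D_m$, $m>0$, is τ-continuous. Write $\Omega_t=\{G\in D:T(G)\ge t\}$ and fix $a\in\mathbb R$.*

(i) *If $0<c<K(\Omega_a,F)$, there are $\epsilon>0$ and $N<\infty$ such that*

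$$P(T(\hat F_n)\ge a-\epsilon)\le Ne^{-nc}\quad\text{for all }n.\tag{1.4}$$

*Consequently $\limsup n^{-1}\log P(T(\hat F_n)\ge a)\le-K(\Omega_a,F)$.*

(ii) *If $t\mapsto K(\Omega_t,F)$ is right continuous at $a$, then for every real sequence $u_n\to0$,*

$$\lim_{n\to\infty} n^{-1}\log P(T(\hat F_n)\ge a+u_n)=-K(\Omega_a,F).\tag{1.5}$$

This contains Theorem 2 of GS, where $K(\Omega_a,F)<\infty$ is also assumed. Should $T(\hat F_n)$ fail to be measurable, the proof gives the conclusions for both outer and inner probability.

The following proposition supplies every estimate on the weight that we need.

**PROPOSITION 1.** *Let $w=\psi_2\circ F$. Then*

(i) *$d_F(G,F)\le E_Gw$ for every $G\in D$;*

(ii) *$E_Fe^{w/2}=\pi$;*

(iii) *$E_Gw<\infty$ whenever $K(G,F)<\infty$.*

PROOF. (i) Suppose $t=F(x)\le\frac12$. Since $\psi_2$ decreases on $[0,\frac12]$, we have $w\ge\psi_2(t)$ on $(-\infty,x]$. Also $w\ge\log4>1$ everywhere. Hence

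$$G(x)\psi_2(t)\le E_Gw\qquad\text{and}\qquad F(x)\psi_2(t)\le\int_0^{1/2}\psi_2(u)\,du=1\le E_Gw.$$

Now use $|G(x)-F(x)|\le G(x)\vee F(x)$. If $F(x)>\frac12$, argue in the same way with $1-G$, $1-F$ and $(x,\infty)$.

(ii) As $F(X_1)$ is uniform, the expectation equals $\int_0^1[t(1-t)]^{-1/2}dt=\pi$.

(iii) In the inequality $uv\le u\log u-u+e^v$, valid for $u\ge0$, put $u=dG/dF$ and $v=w/2$. Integration with respect to $F$ gives $\frac12E_Gw\le K(G,F)-1+\pi$. □

**REMARK 1.** The proof of Theorem 2 in GS has two parts. The first shows that $D_m^c$ is negligible for large $m$. It needs Theorem 1, proved there on a grid of roughly $n^3$ points, and the fact that $g_{\psi_2}(a)\to\infty$, obtained by modifying a case analysis of the infimum defining $g_{\psi_2}$. The second compares the Kullback–Leibler numbers of $\Omega_a$, of $\Omega_a\cap D_m$ and of the τ-closure of the latter, and then appeals to Groeneboom, Oosterhoff and Ruymgaart (1979).

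Later proofs of Sanov's theorem in the τ-topology can replace that appeal; see de Acosta (1994), Dembo and Zeitouni (1998, Theorem 6.2.10) and especially Csiszár (2006). They do not supply the first part. Nor can one simply strengthen the topology to make $G\mapsto E_Gw$ continuous. Sanov's theorem would then require all exponential moments of $w$ (Schied (1998)), whereas $E_Fe^w=\infty$.

Here the first part is replaced by Proposition 1, which shows that $D_m$ contains the half-space $\{G:E_Gw\le m\}$. The restriction to $D_m$ then costs one more term in a union bound and one more sample mean in the law of large numbers. Theorem 1, the study of $g_{\psi_2}$, the comparison of Kullback–Leibler numbers and all multinomial estimates drop out, and Sanov's theorem is not assumed.

**REMARK 2.** The individual devices are known. Bounding a weighted empirical df by the sample mean of the weight is familiar from weighted Glivenko–Cantelli theorems (Wellner (1977)), and exponential moments of such envelopes appear in Wu (1994). Compactness among finitely additive set functions underlies the proofs of de Acosta and of Dembo and Zeitouni. Our truncation step proves one half of the variational formula of Donsker and Varadhan (1975). The lower bound is the classical change of measure; see, e.g., Bahadur and Zabell (1979). The union bound over order statistics used for Theorem 1 follows Berk and Jones (1979). What this note adds is the use of Proposition 1 in this problem, and the resulting direct proof.

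## 2. Applications to two tests of fit

Nothing in this section is used in the proofs of the theorems.

**EXAMPLE 1** (The logarithmic weight). By Proposition 1(i), $n^{-1/2}K_{\psi_2,n}\le n^{-1}\sum w(X_i)$. Markov's inequality therefore gives, for $0<\lambda<1$ and all $n$,

$$P(K_{\psi_2,n}\ge n^{1/2}a)\le(b_\lambda e^{-\lambda a})^n,\qquad b_\lambda=\int_0^1[t(1-t)]^{-\lambda}dt.$$

Thus $g_{\psi_2}(a)\ge\lambda a-\log b_\lambda$ by (1.2). Since $f(a/\psi_2(t),t)\to a$ as $t\downarrow0$, we also have $g_{\psi_2}(a)\le a$. Hence $g_{\psi_2}(a)\sim a$ as $a\to\infty$.

**EXAMPLE 2** (The Anderson–Darling statistic). We recover the limit in Corollary 2 of GS. Let $F$ be uniform on $(0,1)$ and put

$$T(G)=\int_0^1\frac{[G(t)-t]^2}{t(1-t)}\,dt\qquad\text{for }G\in\textstyle\bigcup_mD_m.$$

Set $T=0$ elsewhere. This choice is immaterial, since by Proposition 1 the union contains $\hat F_n$ a.s. and contains every $G$ with $K(G,F)<\infty$.

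On $D_m$ the integrand is at most $m^2/[t(1-t)\psi_2^2(t)]$, which is integrable. By dominated convergence, $T$ is continuous on $D_m$ for the metrizable topology of weak convergence, and hence for the finer topology τ.

To check right continuity, take $G\in\Omega_a$ with $K(G,F)<\infty$. Let $(x,y)$ be a component of the open set $\{G\ne F\}$, and let $\sigma$ be the sign of $G-F$ there. If $G=F$, take $(0,1)$ and $\sigma=1$. For $0<\delta<1$, set $G_\delta=G+\sigma\delta(G-x)(y-G)$ on $(x,y)$ and $G_\delta=G$ elsewhere. Then $G_\delta$ is a df with $|dG_\delta/dG-1|\le\delta$, so $K(G_\delta,F)\to K(G,F)$ as $\delta\downarrow0$. Since $T(G_\delta)>T(G)\ge a$, we get $\lim_{t\downarrow a}K(\Omega_t,F)\le K(G,F)$. Right continuity follows, and (1.5) holds for every $a$.

## 3. Proofs

**PROOF OF THEOREM 1.** If $p=t+a/\psi(t)\le1$, then

$$0\le f(a/\psi(t),t)\le p\log(1/t).$$

Along a sequence $t\downarrow0$ on which $(\log1/t)/\psi(t)\to0$, both $p$ and $p\log(1/t)$ tend to $0$. This proves (1.3).

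Let $A_t=\{\hat\Gamma_n(t)\ge t+a/\psi(t)\}$. Each $A_t$ implies $K^+_{\psi,n}\ge n^{1/2}a$, so (1.1) gives

$$\liminf n^{-1}\log P(K^+_{\psi,n}\ge n^{1/2}a)\ge-g_\psi(a).\tag{a}$$

We next show that

$$P(K^+_{\psi,n}\ge n^{1/2}a)\le n\exp(-ng_\psi(a)).\tag{b}$$

We may assume $g_\psi(a)>0$. Then $a>0$, and $\psi(t)=O(\log1/t)$ as $t\downarrow0$ by (1.3). By this and symmetry, the upper semicontinuous function $[\hat\Gamma_n(t)-t]\psi(t)$ tends to $0$ at both ends of $(0,1)$. It therefore attains its supremum when that is positive, and the event in (b) equals $\bigcup_tA_t$.

Group the $t$'s according to the value of $k=\lceil n(t+a/\psi(t))\rceil\ge1$. If $k>n$, then $A_t$ is empty. Otherwise $A_t=\{\xi_{n:k}\le t\}$, where $\xi_{n:k}$ is the $k$th order statistic. The events in one group thus increase with $t$. The probability of their union is the supremum of their probabilities, which is at most $\exp(-ng_\psi(a))$ by (1.1). Summing over $k=1,\dots,n$ gives (b).

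Since $\psi$ is continuous and symmetric, the reflection $\xi_i\mapsto1-\xi_i$ turns $K^-_{\psi,n}$ into $K^+_{\psi,n}$. So (a) and (b) hold for $K^-_{\psi,n}$, and they hold for $K_{\psi,n}$ with an extra factor $2$ in (b). □

**PROOF OF THEOREM 2.** (i) For $h$ a bounded Borel function, or $h=w/2$, consider the half-space

$$C(h)=\{G\in D:E_Gh\le c+\log E_Fe^h\}.$$

Markov's inequality, applied to $\prod_{i=1}^ne^{h(X_i)}$, gives

$$P(\hat F_n\notin C(h))\le e^{-nc}.\tag{a}$$

By Proposition 1, $C(w/2)\subset D_m$ for $m=2c+2\log\pi$. It therefore suffices to find $\epsilon>0$ and a finite set $S$ of bounded Borel functions for which

$$\Omega_{a-\epsilon}\cap D_m\cap\bigcap_{h\in S}C(h)\tag{b}$$

is empty. Indeed, (a) then yields (1.4) with $N=|S|+1$.

Suppose instead that for each $\alpha=(S,\epsilon)$ the set (b) contains a df $G_\alpha$. Direct the indices by increasing $S$ and decreasing $\epsilon$. By Tychonoff's theorem we may pass to a subnet along which $P_{G_\alpha}(B)$ has a limit $\mu(B)\in[0,1]$ for every Borel set $B$. Clearly $\mu$ is a finitely additive probability.

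For each bounded Borel $h$ we have $G_\alpha\in C(h)$ eventually. The choice $h=s1_B$, $s>0$, gives

$$s\mu(B)\le c+\log(1+e^sP_F(B)).$$

Thus $\mu(B)\le(c+\log2)/s$ whenever $P_F(B)\le e^{-s}$. It follows that $\mu(B_j)\to0$ when $B_j\downarrow\emptyset$, and that $\mu$ vanishes on $P_F$-null sets. Hence $\mu=P_G$ for a df $G$ with a density $g=dG/dF$, and $G_\alpha\to G$ in τ.

The inequalities $|G_\alpha(x)-F(x)|\le m/\psi_2(F(x))$ pass to the limit, so $G\in D_m$. By continuity on $D_m$, $T(G)=\lim T(G_\alpha)\ge a$.

A bounded Borel function $h$ is a uniform limit of simple functions, so $E_{G_\alpha}h\to E_Gh$, and $G\in C(h)$. Apply this to $h_j=(-j)\vee(j\wedge\log g)$ and let $j\to\infty$. Monotone convergence of the positive and negative parts gives $E_Gh_j\to K(G,F)$. Since $e^{h_j}\le1+g$, dominated convergence gives $E_Fe^{h_j}\to1$. Therefore

$$K(G,F)\le c<K(\Omega_a,F),$$

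which contradicts $T(G)\ge a$. This proves (1.4). Letting $c\uparrow K(\Omega_a,F)$, we obtain for every sequence $u_n\to0$

$$\limsup n^{-1}\log P(T(\hat F_n)\ge a+u_n)\le-K(\Omega_a,F),\tag{c}$$

an inequality that is trivial when $K(\Omega_a,F)=0$.

(ii) Take any $G$ with $T(G)>a$ and $\kappa=K(G,F)<\infty$, and let $g=dG/dF$. By Proposition 1 we can choose $m>E_Gw$, and then $G\in D_m$. Let $0<\delta<T(G)-a$. By continuity on $D_m$, there are Borel sets $B_1,\dots,B_r$ and $\eta>0$ such that $T(H)>a+\delta$ whenever

$$E_Hw\le m\qquad\text{and}\qquad\max_{i\le r}|P_H(B_i)-P_G(B_i)|<\eta,\tag{d}$$

because the first condition puts $H$ in $D_m$.

Let $V_n$ be the Borel set of samples $(x_1,\dots,x_n)$ whose empirical df satisfies (d) and for which $\prod g(x_i)\le e^{n(\kappa+\delta)}$. The functions $w$, $1_{B_i}$ and $\log g$ are $G$-integrable, so $P_G^n(V_n)\to1$ by the weak law of large numbers. As soon as $u_n\le\delta$,

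$$P(T(\hat F_n)\ge a+u_n)\ge P_F^n(V_n)\ge e^{-n(\kappa+\delta)}P_G^n(V_n).$$

Let $n\to\infty$, then $\delta\downarrow0$, and optimize over $G\in\Omega_t$. This gives

$$\liminf n^{-1}\log P(T(\hat F_n)\ge a+u_n)\ge-K(\Omega_t,F)\qquad\text{for every }t>a.$$

As $t\downarrow a$, right continuity and (c) give (1.5). □
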